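# The Price of PAC-Bayes Derandomization: Sharp Bounds for Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a majority vote is at most twice the corresponding Gibbs risk. The partition bound of Leblanc & Germain (2025) lowers this factor to $1/c$, with $c>1/2$, through a worst-case analysis over vote patterns. We ask how much KL divergence such an improvement must cost when the prior and the posterior are unrestricted. For $n$ binary voters, the answer is $(2c-1+o(1))\,n^2$ bits. One prior achieves this for every vote, and no prior does better on more than a vanishing fraction of weight directions. We also determine the best certificate that this approach can give on a family of noise-free tasks. With at most $n^2$ examples, it is asymptotically no better than a coin flip. With $\alpha n^2$ examples and $\alpha>1$, it is the Occam bound $1-2^{-1/\alpha}$.

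## 1 Introduction

PAC-Bayes bounds (McAllester, 1998; Seeger, 2002) control the average risk of classifiers drawn from a posterior $Q$. Certifying a single classifier $h$ takes a second step. The classical one is the factor-2 inequality $R_{\mathcal D}(h)\le 2R_{\mathcal D}(Q)$, where $h$ is the majority vote of $Q$ (Langford & Shawe-Taylor, 2002).

Leblanc & Germain (2025) improve this step. If the weights of a vote cannot be split into two nearly equal parts, then the posterior agrees with the vote with some probability $c>1/2$ on every input, and the factor becomes $1/c$. They compute $c$ for Categorical, Dirichlet and Gaussian posteriors by solving the partition problem. Their experiments show large gains, sometimes at the expense of accuracy.

Are the limits of this method due to those three families, or to the method itself? We make the question quantitative:

> *With the best possible prior and posterior, how much KL divergence does it cost to derandomize a majority vote with factor $1/c$?*

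Reductions from communication complexity give a lower bound of order $(2c-1)^2n^2$ (Section 6). They determine neither the dependence on $c$ nor the constant.

**Contributions.** We show that the price is $(2c-1+o(1))\,n^2$ bits (Theorem 2). An optimal posterior simply mixes the vote with the prior. The lower bound comes from a stronger statement about near-balanced partitions of a random weight vector. Their imbalances range over about $n$ dyadic scales, and a classifier pays about $n$ bits for each scale at which it predicts the heavier side with any constant advantage (Theorem 3). From this we obtain the optimal value of the Triple bound of Leblanc & Germain on the corresponding tasks, over all priors, posteriors, certified classifiers and distribution-free constants (Theorem 6).

## 2 Background and definitions

**Prediction problem.** There are $n$ voters with outputs in $\{-1,1\}$. We identify an input with its vote pattern $x\in\mathcal X=\{-1,1\}^n$ and, as the partition bound does, treat every pattern as possible. Let $\mathcal G$ be the set of all maps $\mathcal X\to\{-1,1\}$. Let $\mathcal H\subset\mathcal G$ be the set of votes $h_w(x)=\operatorname{sgn}(w\cdot x)$, where $w\in\mathbb R^n$ produces no ties. Counting the regions of a hyperplane arrangement gives $|\mathcal H|\le 2^{n^2}$ (Cover, 1965).

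For a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$ and a sample $S\sim\mathcal D^m$, the true and empirical zero-one risks are $R_{\mathcal D}(g)$ and $R_S(g)$.

### 2.1 PAC-Bayesian learning framework

Priors $P$ and posteriors $Q$ are arbitrary distributions on $\mathcal G$. Our lower bounds therefore also cover distributions on weights or other parameters, since passing to the induced classifiers preserves risks and cannot increase the KL divergence.

The Gibbs risks $R_{\mathcal D}(Q)$ and $R_S(Q)$ are the $Q$-averages of the risks. With $\mathrm{kl}$ the Bernoulli divergence, Seeger's certificate (Appendix A) is

$$\widetilde R_S(Q)=\max\Big\{r\in[R_S(Q),1]:\ \mathrm{kl}(R_S(Q)\|r)\le \tfrac1m\Big[\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt m}{\delta}\Big]\Big\}.$$

**Asymptotic conventions.** Throughout, $w\sim\mathcal N(0,I_n)$, so the direction of $w$ is uniform. "Any prior" means any sequence $P=P_n$ that depends on neither $w$ nor $S$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

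## 3 The price of derandomization

Leblanc & Germain condition the Gibbs risk on whether $h$ is right or wrong. Suppose that these two conditional risks are at least $b$ and $c$ respectively, with $b<c$. Then $R_{\mathcal D}(Q)\ge b+(c-b)R_{\mathcal D}(h)$. Whenever Seeger's certificate is valid, this gives their *Triple bound*

$$R_{\mathcal D}(h)\le\frac{\widetilde R_S(Q)-b}{c-b}.\tag{1}$$

The partition bound supplies constants $b,c$ that are valid for every $\mathcal D$. Testing on point masses shows that such constants are exactly the following ones.

**Definition (Admissible pair and price).** Let $a(x)=Q\{g:g(x)=h(x)\}$. A pair $0\le b<c\le1$ is *admissible* for $(Q,h)$ if $c\le a(x)\le1-b$ for all $x\in\mathcal X$. The *price* of derandomizing $h$ with factor $1/c$ is

$$K_P(h,c)=\inf\{\mathrm{KL}(Q\|P):\ a(x)\ge c\text{ for all }x\in\mathcal X\}.$$

Equivalently, the infimum runs over the posteriors for which $R_{\mathcal D}(h)\le R_{\mathcal D}(Q)/c$ holds for all $\mathcal D$.

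### 3.1 A general upper bound

**Proposition 1 (Mixing with the prior).** *If $P$ is invariant under $g\mapsto-g$, $P(h)>0$ and $c\in[\frac12,1]$, then*

$$K_P(h,c)\le(2c-1)\ln\frac1{P(h)}.$$

*Proof.* Let $Q=(2c-1)\delta_h+(2-2c)P$. By symmetry, $a(x)=(2c-1)+(1-c)=c$ for every $x$. Convexity of $\mathrm{KL}(\cdot\|P)$ gives the bound. ∎

The factor 2 is therefore free, and the factor 1 costs the Occam code length of $h$. This construction ignores the geometry of majority votes. We show next that it is nonetheless optimal to first order.

## 4 The price for majority votes

**Theorem 2 (Majority vote: price of derandomization).** *Fix $\varepsilon>0$. For any prior $P$, w.h.p. and simultaneously for all $c\in[\frac12,1]$,*

$$K_P(h_w,c)\ge(2c-1-\varepsilon)\,n^2\ln2.$$

*If $P$ is uniform on $\mathcal H$, then $K_P(h,c)\le(2c-1)\,n^2\ln2$ for every $h\in\mathcal H$.*

The second statement follows from Proposition 1. For the first, we construct a task on which no cheap posterior performs well. All remaining proofs are given in full in Appendix B.

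### 4.1 A task made of near-balanced partitions

A pattern $x$ splits the weights into two parts, with imbalance $|w\cdot x|$. The partition bound uses only the smallest imbalance. We use every scale of imbalance.

**Definition (Multiscale partition task).** Let $T=T_n\le n$ be integers with $T/\log n\to\infty$. For $j=1,\dots,T$, let

$$\Sigma_j=\{x\in\mathcal X:\ 2^{-j}<|w\cdot x|\le2^{1-j}\}.$$

Let $\mathcal D_{w,j}$ be the law of $(x,h_w(x))$, with $x$ uniform on $\Sigma_j$. If $\Sigma_j$ is empty, take $x=\operatorname{sgn}(w)$. The task is $\mathcal D_w=\frac1T\sum_j\mathcal D_{w,j}$.

A classifier $g$ *$\varepsilon$-learns* scale $j$ if $R_{\mathcal D_{w,j}}(g)<\frac12-\varepsilon$. We write $A_\varepsilon(g,w)$ for the number of scales that $g$ $\varepsilon$-learns.

The vote $h_w$ has zero risk on this task. The main case is $T=n$, and smaller values of $T$ give tasks with larger margins.

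**Theorem 3 (Each learned scale costs $n$ bits).** *Fix $\varepsilon\in(0,\frac12)$. For any prior $P$, w.h.p.,*

$$\mathbb E_{g\sim P}\ 2^{\,nA_\varepsilon(g,w)}\le2^{\varepsilon nT}.$$

*Proof sketch.* We reveal $w$ with increasing precision, one block of scales at a time. If $g$ learns scale $j$, a Fourier sum of $g$ over the patterns that still look balanced is large at a frequency close to $2^jw$. We bound a high moment of a product of such sums, which removes all dependence on $g$. What remains is a count of sign matrices whose rows are nearly balanced and whose columns nearly satisfy a lacunary linear relation. For a matrix of full rank, each scale costs about one bit in each of the $n$ columns. Matrices of lower rank contribute no more, because exponentially many patterns are nearly balanced. ∎

To first order, a small constant advantage at a scale costs as much as perfect prediction at that scale. This is why the price is linear in $c$.

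Theorem 3 also holds for the nonnegative weights $(|w_1|,\dots,|w_n|)$. To see this, average the prior over the $2^n$ sign changes of the voters, which loses only a factor $2^n$.

### 4.2 Consequences

**Corollary 4 (Gibbs risk against KL divergence).** *Fix $\varepsilon>0$. For any prior $P$, w.h.p. every posterior satisfies*

$$R_{\mathcal D_w}(Q)\ge\frac12\Big(1-\frac{\mathrm{KL}(Q\|P)}{nT\ln2}\Big)-\varepsilon.$$

This whole line is attained asymptotically. Let $P_T$ be uniform on the votes $h_v$ with

$$v\in\tfrac{2^{-T}}n\big(\mathbb Z^n+\tfrac12e_1\big),\qquad\|v\|_\infty\le n.$$

These votes have no ties and are closed under negation. There are at most $(2n^22^T+1)^n=2^{(1+o(1))nT}$ of them. W.h.p., some such $v$ satisfies $\|v-w\|_1\le2^{-T-1}$, and $h_v$ then has zero risk on $\mathcal D_w$. Mixing $\delta_{h_v}$ with $P_T$ gives every point of the line with risk in $[0,\frac12]$.

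**Corollary 5 (Sketching a vote).** *Suppose that a vote $h\in\mathcal H$ can be encoded in $k$ bits, using randomness shared with the decoder, so that for all $h$ and $x$ the decoder recovers $h(x)$ with probability at least $c\ge\frac12$. Then $k\ge(2c-1-o(1))\,n^2$.*

Sending the full description of $h$ with probability $2c-1$, and guessing otherwise, achieves this length on average.

## 5 Bound optimization

Theorem 2 prices a given vote. A learner who minimizes (1) has more freedom. It may certify a less accurate classifier, overfit the sample, or use a positive $b$. The next theorem allows all three.

**Theorem 6 (Optimal certificate).** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Let $m\ge8$ satisfy $m/(nT)\to\alpha\in[0,\infty)$, and put*

$$\tau=\min\{\tfrac12,\ 1-2^{-1/\alpha}\},$$

*with $\tau=\frac12$ when $\alpha=0$. For any prior, the following hold with probability at least $1-\delta-o(1)$ over $w$ and $S\sim\mathcal D_w^m$.*

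1. *Every $Q$ satisfies $\widetilde R_S(Q)\ge\tau+(1-2\tau)R_S(Q)-\varepsilon$.*
2. *Every $Q$, every $h\in\mathcal G$ and every admissible pair $(b,c)$ satisfy*

$$\frac{\widetilde R_S(Q)-b}{c-b}\ge\tau-\varepsilon.$$

*Conversely, let $\alpha>0$ and use the prior $P_T$. W.h.p., a point mass on a vote consistent with $S$, with $(b,c)=(0,1)$, gives a certificate of at most $1-2^{-1/\alpha}+o(1)$.*

*Proof sketch.* A classifier fits an example either because it has learned that example's scale or by chance. Theorem 3 prices the first case and Chernoff's bound prices the second. Together they give part 1, which implies part 2 unless $b$ is close to $\frac12$. In that case, we combine several draws from $Q$ into one classifier. A good certificate would then produce a small advantage at quadratic cost, contradicting Corollary 4. ∎

For $T=n$, the threshold for a certificate below $\frac12$ is therefore $m=(1+o(1))\,n^2$. Above it, the Occam bound (Blumer et al., 1987) is asymptotically optimal. The tasks themselves are easy to learn. Since $\mathcal H$ has VC dimension $n$, the VC bound at $m=n^2$ certifies a risk of $O(\sqrt{\log n/n})$ for any consistent vote.

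## 6 Related works

### 6.1 Derandomization of majority votes

The C-bound (Lacasse et al., 2006) and the second-order bound (Masegosa et al., 2020) refine the factor 2 by estimating correlations between voters. The partition bound uses the weights alone, and Bastian et al. (2026a) apply it to fairness guarantees. Bastian et al. (2026b) instead certify a single sampled vote by disintegration. These works construct certificates, whereas we bound what any distribution-free choice of $(b,c)$ can achieve. The split of the sample in our proof of Theorem 6 is close in spirit to the conditional PAC-Bayes theorem of Leblanc & Germain.

### 6.2 Lower bounds on the KL divergence

Livni & Moran (2020) show that PAC-Bayes bounds fail for thresholds on sufficiently large domains, even with distribution-dependent priors. That result is incomparable with ours, since our priors may not depend on the task. Their sensitivity lemma gives a KL lower bound that is quadratic in the advantage. It uses independent copies of the posterior, as we do in part 2 of Theorem 6. Picard-Weibel et al. (2025) show that the best PAC-Bayes certificate is determined by the law of the empirical risk under the prior. Theorem 3 lets us control the lower tail of that law for every prior.

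The closest quantitative result comes from private learning. Feldman & Xiao (2015) relate the representation dimension of Beimel et al. (2013) to one-way communication, and bound the latter by a reduction from the augmented index problem. At agreement $c$, this argument gives $1-H_2(c)$ times the Littlestone dimension, where $H_2$ is the binary entropy. The Littlestone dimension of $\mathcal H$ is at least $(\frac12-o(1))n^2$ (Maass & Turán, 1994) and at most $\log_2|\mathcal H|\le n^2$.

### 6.3 Threshold functions and random partitions

Zuev (1989) proved that $\log_2|\mathcal H|=(1+o(1))n^2$, using work of Odlyzko (1988) on subspaces spanned by sign vectors. His theorem gives the worst-case price at $c=1$, and Theorem 2 extends it to every agreement level. Our Lemma 10 refines Odlyzko's elementary bound on the number of sign vectors in a subspace.

Second-moment counts of near-balanced partitions, as in Lemma 8, are standard (Karmarkar et al., 1986; Borgs et al., 2001). The idea of drawing the scale of a hard input uniformly comes from lower bounds for the greater-than function (Braverman & Weinstein, 2012; Viola, 2015).

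### 6.4 Contributions in context

Table 1 compares Theorem 2 with the best earlier bound we know of.

| Argument | Price in bits, divided by $n^2$ | At $c=3/4$ |
|---|---|---|
| Augmented index with the Maass–Turán bound | $\ge\frac12(1-H_2(c))$ | $0.094$ |
| Same argument, if the Littlestone dimension were $n^2$ | $\ge1-H_2(c)$ | $0.189$ |
| **Theorem 2** | $=2c-1$ | $0.5$ |

*Table 1: Leading terms of the worst-case price under the best prior.*

## 7 Conclusion

For a typical majority vote, improving the factor 2 by a constant requires a constant fraction of the vote's description length. On the multiscale partition tasks, no posterior family or weight-adjusting heuristic makes the Triple bound with distribution-free constants asymptotically better than both the Occam bound and a coin flip. This is compatible with the gains observed by Leblanc & Germain, because a prior can make particular votes cheap, such as those dominated by a few voters.

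**Future work.** Our results are asymptotic, and we have not optimized the error terms. They do not cover priors that depend on the task or are learned from part of the sample. The multi-class price also remains to be determined. There, near-ties among three or more classes may make it nonlinear in $c$.

## Appendix A. Results from the literature

**Theorem 7 (Seeger, 2002; Maurer, 2004).** *For any $\mathcal D$, any prior $P$, $m\ge8$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $Q$ satisfies $R_{\mathcal D}(Q)\le\widetilde R_S(Q)$.*

We also use the change-of-measure inequality: for every $f:\mathcal G\to\mathbb R$,

$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f.\tag{2}$$

## Appendix B. Mathematical proofs

### B.1 Setup for Theorem 3

Fix $\varepsilon\in(0,\frac12)$. Implicit constants may depend on $\varepsilon$, and $n$ is assumed large.

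**A smooth kernel.** Let $\kappa(t)=\operatorname{sgn}(t)\mathbf 1\{1<|t|\le2\}$, so that

$$\sum_{x\in\mathcal X}g(x)\,\kappa(2^jw\cdot x)=|\Sigma_j|\big(1-2R_{\mathcal D_{w,j}}(g)\big).\tag{3}$$

There are an integer $\theta\ge1$ and a real Schwartz function $\psi(t)=\int\Psi(\xi)e^{\mathrm i\xi t}d\xi$ such that

$$\|\kappa-\psi\|_1\le\varepsilon^3/4,\qquad\operatorname{supp}\Psi\subset\{2^{-\theta}\le|\xi|\le2^\theta\}.$$

To construct $\psi$, take a real even Schwartz function $\phi$ whose Fourier transform has compact support and equals $1$ near $0$. Put $\phi_\gamma(t)=\gamma\phi(\gamma t)$ and $\psi=\kappa*(\phi_\gamma-\phi_{1/\gamma})$. As $\gamma\to\infty$, we have $\kappa*\phi_\gamma\to\kappa$ in $L^1$. We also have $\kappa*\phi_{1/\gamma}\to0$ in $L^1$, because $\int\kappa=0$. Any sufficiently large $\gamma$ therefore works.

**Constants.** Let $C_\varepsilon=12\max_{u\ge0}(u+1)^22^{-\varepsilon u}$. Choose an integer $L$ with $2^{\varepsilon L}\ge4^\theta C_\varepsilon$, and set $q=2^{L-2\theta}$ and $p=q^2$. Then $q\ge2$ is an integer, and

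$$C_\varepsilon/q\le2^{-(1-\varepsilon)L}.\tag{4}$$

**Blocks of scales.** Let $B=\lceil\sqrt{T\log_2n}\,\rceil$, so that $\log n=o(B)$ and $B=o(T)$. Let $M=\lceil T/B\rceil$ and $r_k=2^{-kB}$. For $0\le k<M$, define

$$I_k=\{j\le\min(T,(1-\varepsilon)n):\ kB+\log_2n\le j\le(k+1)B-\log_2n\}.$$

Since $T\le n$, at most $M(2\log_2n+2)+\varepsilon T+1\le2\varepsilon T$ scales lie outside $\bigcup_kI_k$.

**Revealing $w$ gradually.** Realize $w$ as the endpoint of a centered Gaussian walk $z_0,\dots,z_M,w$ with independent increments, where $z_k\sim\mathcal N(0,(1-r_k^2/2)I_n)$. The coordinates of $z_k$ have variance at least $\frac12$, and those of $w-z_k$ have variance $r_k^2/2$. The coordinates of $z_{k+1}-z_k$ have variance in $[r_k^2/4,\,r_k^2/2]$.

Put $\mu_j=2^{n-j}/\sqrt{2\pi n}$. For $j\in I_k$, define

$$X_k=\{x\in\mathcal X:|z_k\cdot x|\le nr_k\},\qquad F_j(g)=\sum_{x\in X_k}g(x)\,\psi(2^jz_{k+1}\cdot x).$$

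### B.2 A learned scale makes $F_j$ large

**Lemma 8 (Number of near-balanced partitions).** *Uniformly in $1\le j\le\min(T,(1-\varepsilon)n)$, we have $\mathbb P(|\Sigma_j|<\mu_j)=o(1)$.*

*Proof.* Each $w\cdot x$ is $\mathcal N(0,n)$, and the set defining $\Sigma_j$ is a subset of $[-1,1]$ of length $2^{1-j}$. Hence $\mathbb E|\Sigma_j|=(2+o(1))\mu_j$, and $\mu_j\to\infty$ uniformly.

If $\omega=x\cdot x'/n\ne\pm1$, the joint density of $(w\cdot x,w\cdot x')$ is at most $(2\pi n\sqrt{1-\omega^2})^{-1}$. With $x,x'$ independent and uniform, this gives

$$\mathbb E|\Sigma_j|^2\le2\,\mathbb E|\Sigma_j|+4\mu_j^2\,\mathbb E\big[(1-\omega^2)^{-1/2};\ |\omega|<1\big].$$

The last integrand is at most $\sqrt n$, and $\mathbb P(|\omega|>n^{-1/4})\le2e^{-\sqrt n/2}$. Its expectation is therefore $1+o(1)$. Thus $\operatorname{Var}|\Sigma_j|=o(\mu_j^2)$, and Chebyshev's inequality concludes. ∎

**Lemma 9 (Smoothing).** *For each $j\in I_k$, with probability at least $1-\varepsilon^2/2$, every $g$ that $\varepsilon$-learns scale $j$ satisfies $|F_j(g)|\ge\varepsilon\mu_j$.*

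*Proof.* For every $g$, the left side of (3) differs from $F_j(g)$ by at most

$$E_j=\sum_{x\in\mathcal X}\big|\kappa(2^jw\cdot x)-\mathbf 1_{X_k}(x)\,\psi(2^jz_{k+1}\cdot x)\big|.$$

Fix $x$ and consider the independent Gaussian variables

$$u=2^jz_k\cdot x,\qquad v=2^j(z_{k+1}-z_k)\cdot x,\qquad s=2^j(w-z_{k+1})\cdot x.$$

The density of $u$ is at most $\sqrt2\,\mu_j2^{-n}$, and $\operatorname{Var}s\le1/n$. With $\rho=2^jnr_k\ge n$, we have $\operatorname{Var}v\le\rho^2/n$. If $x\notin X_k$, then $|u|>\rho$, so $|v|>\rho/2$ or $|u+v|>n/2$. The term of $E_j$ indexed by $x$ is thus at most

$$|\kappa-\psi|(u+v+s)+|\psi(u+v+s)-\psi(u+v)|+|\psi(u+v)|\big(\mathbf 1\{|v|>\tfrac\rho2\}+\mathbf 1\{|u+v|>\tfrac n2\}\big).$$

Integrating over $u$ first, and then summing over $x$, we obtain

$$\mathbb EE_j\le\sqrt2\,\mu_j\Big(\|\kappa-\psi\|_1+\frac{\|\psi'\|_1}{\sqrt n}+\frac{4\|\psi\|_1}n+\int_{|t|>n/2}|\psi|\Big)\le\Big(\frac{\sqrt2}4\varepsilon^3+o(1)\Big)\mu_j.$$

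By Markov's inequality and Lemma 8, with probability at least $1-\varepsilon^2/2$ we have both $E_j\le\varepsilon\mu_j$ and $|\Sigma_j|\ge\mu_j$. On this event, if $g$ $\varepsilon$-learns scale $j$, then (3) exceeds $2\varepsilon\mu_j$ and so $|F_j(g)|\ge\varepsilon\mu_j$. ∎

### B.3 Few of the sums $F_j$ can be large together

**Lemma 10 (Lacunary relations in a subspace).** *Let $s\ge1$ and $N=2ps$. Split the coordinates of $y\in\mathbb R^N$ into $s$ groups of size $2p$, with sums $Y_1,\dots,Y_s$. Suppose that $|\lambda_1|\ge1$ and $|\lambda_{j+1}|\ge q|\lambda_j|$ for $j<s$. Then every subspace $V\subset\mathbb R^N$ of codimension $d$ satisfies*

$$\sum_{y\in V\cap\{-1,1\}^N}\exp\Big(-\frac18\Big(\sum_j\lambda_jY_j\Big)^2\Big)\le2^{N-(1-\varepsilon)d}\,(C_\varepsilon/q)^s.$$

*Proof.* Choose $N-d$ *free* coordinates that determine the points of $V$. Let $d_j$ be the number of non-free coordinates in group $j$. Their contribution to $Y_j$ takes at most $d_j+1$ values. Summing over these values and over all signs of the free coordinates bounds the left side by

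$$2^{N-d}\prod_j(d_j+1)\cdot\sup_{t\in\mathbb R}\mathbb E\exp\Big(-\frac12\Big(t+\sum_j\lambda_jU_j\Big)^2\Big),\tag{5}$$

where the $U_j\sim\mathrm{Bin}(2p-d_j,\frac12)$ are independent.

Fix the quotients $\lfloor U_j/q\rfloor$ and let the remainders vary. Consider two distinct vectors of remainders, and let $i$ be the last index at which they differ. The corresponding values of $\sum_j\lambda_jU_j$ differ by at least

$$|\lambda_i|-(q-1)\sum_{j<i}|\lambda_j|\ge|\lambda_1|\ge1.$$

The exponentials in (5) therefore sum, over all remainders, to at most $2\sum_{l\ge0}e^{-l^2/2}<4$. Hence the expectation in (5) is at most $4\prod_j\pi_j$, where

$$\pi_j=\sum_{u\ge0}\ \max_{0\le v<q}\mathbb P(U_j=qu+v)\le1.$$

On each interval of length $q$, the maximum of the mass function is at most its average plus its variation. Since the binomial law is unimodal, $\pi_j\le1/q+2\max_u\mathbb P(U_j=u)$.

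If $d_j\le p$, the largest atom is at most $p^{-1/2}=1/q$, so $\pi_j\le3/q$. If $d_j>p$, then $\pi_j\le1\le(d_j+1)/q$. In both cases $\pi_j\le3(d_j+1)/q$. Thus (5) is at most

$$2^{N-d}\prod_j\frac{12(d_j+1)^2}q\le2^{N-d}\prod_j\frac{C_\varepsilon2^{\varepsilon d_j}}q.$$

Since $\sum_jd_j=d$, this is the claim. ∎

**Lemma 11 (One block).** *Let $J\subset I_k$ be a nonempty set whose elements are congruent modulo $L$. There is a nonnegative function $Z_{k,J}$ of $z_k$ alone such that, for every $g\in\mathcal G$,*

$$\mathbb P\big(|F_j(g)|\ge\varepsilon\mu_j\text{ for all }j\in J\ \big|\ z_0,\dots,z_k\big)\le Z_{k,J},$$

*and $\mathbb EZ_{k,J}\le2^{O(B^2)-(1-\varepsilon)Ln|J|}$.*

*Proof.* Put $N=2p|J|=O(B)$. Let $(\xi_j)_{j\in J}$ be independent with density $|\Psi|/\|\Psi\|_1$, and let $\lambda_j=2^jr_k\xi_j$. Listed by increasing $j$, the $\lambda_j$ satisfy the hypotheses of Lemma 10. Indeed, $|\lambda_j|\ge n2^{-\theta}\ge1$, and the ratios of consecutive absolute values are at least $2^{L-2\theta}=q$.

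*Removing the dependence on $g$.* By Jensen's inequality,

$$\prod_{j\in J}|F_j(g)|^{2p}\le\|\Psi\|_1^N\ \mathbb E_\xi\prod_{j\in J}\Big|\sum_{x\in X_k}g(x)\,e^{\mathrm i2^j\xi_jz_{k+1}\cdot x}\Big|^{2p}.$$

Expand the even powers and average over the Gaussian increment $z_{k+1}-z_k$. A term $\pm e^{\mathrm iz_{k+1}\cdot v}$ has conditional expectation of modulus at most $e^{-r_k^2\|v\|^2/8}$. The signs in the exponents that come from complex conjugation can be absorbed, because $X_k=-X_k$. Hence

$$\mathbb E\Big[\prod_{j\in J}|F_j(g)|^{2p}\ \Big|\ z_0,\dots,z_k\Big]\le\|\Psi\|_1^NW,$$

where

$$W=\mathbb E_\xi\sum_{(x_{j,l})\in X_k^N}\exp\Big(-\frac18\Big\|\sum_{j\in J}\lambda_j\sum_{l=1}^{2p}x_{j,l}\Big\|^2\Big).$$

By Markov's inequality, the first claim holds with

$$Z_{k,J}=W\prod_{j\in J}\Big(\frac{\|\Psi\|_1}{\varepsilon\mu_j}\Big)^{2p}.$$

*Counting matrices.* View a tuple in $\mathcal X^N$ as an $N\times n$ sign matrix with rows $x_{j,l}$. Let $V\subset\mathbb R^N$ be its column span, and let $d$ be the codimension of $V$. There are at most $2^{N^2}$ possible subspaces $V$, since each is spanned by $N$ sign vectors.

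The matrix has $N-d$ linearly independent rows, and their Gram determinant is a positive integer. Their inner products with $z_k$ therefore have joint density at most $\pi^{-(N-d)/2}\le1$. So all rows lie in $X_k$ with probability at most $(2nr_k)^{N-d}$.

The exponential in $W$ factors over the $n$ columns, each of which lies in $V$. Lemma 10 and (4) give

$$\begin{aligned}
\mathbb EW&\le\sum_V(2nr_k)^{N-d}\Big(2^{N-(1-\varepsilon)d-(1-\varepsilon)L|J|}\Big)^n\\
&\le2^{N^2}(2nr_k2^n)^N\,2^{-(1-\varepsilon)Ln|J|}.
\end{aligned}$$

The last step uses $r_k2^{(1-\varepsilon)n}\ge1$, which holds because $I_k$ is nonempty. Finally, $2nr_k2^n/\mu_j\le2n\sqrt{2\pi n}\,2^B=2^{O(B)}$ for $j\in I_k$. Since $N=O(B)$, the bound on $\mathbb EZ_{k,J}$ follows. ∎

### B.4 Proof of Theorem 3

Let $A^{(k)}(g)$ be the number of $j\in I_k$ with $|F_j(g)|\ge\varepsilon\mu_j$. It is a function of $g$, $z_k$ and $z_{k+1}$. For each nonempty $I\subset I_k$, choose a residue class modulo $L$ whose intersection $J(I)$ with $I$ has at least $|I|/L$ elements. Define

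$$Z_k=1+\sum_{\emptyset\ne I\subset I_k}2^{(1-\varepsilon)n|I|}Z_{k,J(I)}.$$

By Lemma 11, $\mathbb EZ_k\le2^{O(B^2)}$, and for every $g$,

$$\mathbb E\big[2^{(1-\varepsilon)nA^{(k)}(g)}\ \big|\ z_0,\dots,z_k\big]\le Z_k.$$

The $Z_k$ do not depend on $g$. Conditioning successively, and then averaging over $P$, gives

$$\mathbb E\left[\frac{\mathbb E_{g\sim P}\,2^{(1-\varepsilon)n\sum_kA^{(k)}(g)}}{\prod_kZ_k}\right]\le1.$$

By Markov's inequality, with probability at least $1-2/n$ this ratio is at most $n$ and every $Z_k$ is at most $n^2\mathbb EZ_k$. On that event,

$$\mathbb E_{g\sim P}\,2^{(1-\varepsilon)n\sum_kA^{(k)}(g)}\le2^{O(MB^2)}=2^{O(TB)}\le2^{\varepsilon nT}.\tag{6}$$

Again by Markov's inequality, with probability at least $1-\varepsilon/2$ the conclusion of Lemma 9 fails for at most $\varepsilon T$ scales. At most $2\varepsilon T$ further scales lie outside the sets $I_k$. So, for all $g$,

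$$A_\varepsilon(g,w)\le\sum_kA^{(k)}(g)+3\varepsilon T\le(1-\varepsilon)\sum_kA^{(k)}(g)+4\varepsilon T.$$

Together with (6), this shows that for large $n$,

$$\mathbb P\big(\mathbb E_{g\sim P}\,2^{nA_\varepsilon(g,w)}\le2^{5\varepsilon nT}\big)\ge1-\varepsilon.$$

Apply this statement with an arbitrarily small $\varepsilon'\le\varepsilon/5$ in place of $\varepsilon$. Since $A_\varepsilon\le A_{\varepsilon'}$, the theorem follows. ∎

### B.5 Proofs of Corollary 4, Theorem 2 and Corollary 5

From now on, write $\Lambda=nT\ln2$.

*Corollary 4.* Apply Theorem 3 with a parameter $\eta$. By (2), every $Q$ satisfies $\mathbb E_QA_\eta/T\le\mathrm{KL}(Q\|P)/\Lambda+\eta$. Every $g$ satisfies $R_{\mathcal D_w}(g)\ge\frac12(1-A_\eta(g,w)/T)-\eta$. Average over $Q$ and take $\eta\le2\varepsilon/3$. ∎

*Theorem 2.* If $Q$ agrees with $h_w$ with probability at least $c$ on every pattern, then $R_{\mathcal D_w}(Q)\le1-c$. Apply Corollary 4 with $T=n$ and error $\varepsilon/2$. ∎

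*Corollary 5.* Regard all randomness as shared. A seed and a message then determine a classifier in $\mathcal G$. Let $P$ be its law when the message is uniform, and let $Q_h$ be its law when the message encodes $h$. Then $Q_h\le2^kP$, so $K_P(h,c)\le k\ln2$ for every $h\in\mathcal H$. Apply Theorem 2. ∎

### B.6 Proof of Theorem 6

We work on the event of Theorem 7, intersected with finitely many events that hold w.h.p. Note that if $\widetilde R_S(Q)<1$, then by continuity

$$m\,\mathrm{kl}\big(R_S(Q)\|\widetilde R_S(Q)\big)=\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt m}\delta.\tag{7}$$

**Part 1 when $\alpha=0$.** If $\widetilde R_S(Q)<\frac12$, then (7) gives $\mathrm{KL}(Q\|P)\le m\ln2=o(\Lambda)$. Corollary 4 and Theorem 7 then give $\widetilde R_S(Q)\ge R_{\mathcal D_w}(Q)\ge\frac12-\varepsilon$.

**Part 1 when $\alpha>0$.** Let $\mathrm{kl}_+(u\|r)=\min_{r'\le r}\mathrm{kl}(u\|r')$. This function is jointly convex. It equals $\mathrm{kl}(u\|r)$ for $u<r$ and vanishes otherwise.

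Fix a small $\eta>0$, and attach to each example the scale from which it was drawn. For each $g$, let $f(g)$ be the fraction of examples whose scale is $\eta$-learned by $g$. Let $u_1(g)$ and $u_0(g)$ be the empirical risks of $g$ on those examples and on the remaining ones, with value $0$ on an empty set.

The empirical law of the scales has expected $\ell_1$ distance at most $\sqrt{T/m}=o(1)$ from the uniform law. So w.h.p., $f(g)\le A_\eta(g,w)/T+\eta$ for all $g$.

Define

$$\chi(g)=m(1-f(g))\,\mathrm{kl}_+\big(u_0(g)\,\|\,\tfrac12-\eta\big)\in[0,m].$$

Given $w$ and the scales, the losses that enter $u_0(g)$ are independent, with means at least $\frac12-\eta$. Chernoff's bound gives $\mathbb P(\chi(g)>t)\le e^{-t}$, so the conditional expectation of $e^{\chi(g)}$ is at most $m+1$. By Theorem 3 and Markov's inequality, w.h.p.,

$$\mathbb E_{g\sim P}\exp\big(\Lambda A_\eta(g,w)/T+\chi(g)\big)\le n(m+1)e^{\eta\Lambda}.$$

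By (2), every $Q$ then satisfies

$$\mathbb E_Q[\Lambda f+\chi]\le\mathrm{KL}(Q\|P)+3\eta\Lambda.\tag{8}$$

Now let $\varphi(u)=\mathrm{kl}_+(u\,\|\,\tau+(1-2\tau)u)$. This function is convex, nonnegative and zero on $[\frac12,1]$. It therefore satisfies

$$\varphi(u)\le\varphi(0)=-\ln(1-\tau)\le\frac{\ln2}\alpha=\frac\Lambda m+o(1).$$

For $u\le\frac12$ we have $\tau+(1-2\tau)u\le\frac12$. Moreover, $\partial_r\mathrm{kl}(u\|r)=\frac{r-u}{r(1-r)}\le2$ for $r\le\frac12$. Hence also

$$\varphi(u)\le\mathrm{kl}_+(u\|\tfrac12)\le\mathrm{kl}_+(u\|\tfrac12-\eta)+2\eta.$$

Use the first bound for $u_1$ and the second for $u_0$. Jensen's inequality and (8) give, for large $n$,

$$\varphi(R_S(Q))\le\mathbb E_Q\big[f\varphi(u_1)+(1-f)\varphi(u_0)\big]\le\frac{\mathrm{KL}(Q\|P)}m+3\eta\Big(1+\frac1\alpha\Big).\tag{9}$$

Put $r^*=\tau+(1-2\tau)R_S(Q)$, and suppose that $\widetilde R_S(Q)<r^*$. Since $\partial_r\mathrm{kl}(u\|r)\ge4(r-u)$ for $r\ge u$, equation (7) gives

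$$\varphi(R_S(Q))\ge\frac{\mathrm{KL}(Q\|P)}m+2\big(r^*-\widetilde R_S(Q)\big)^2.$$

Comparing with (9), and choosing $\eta$ so that $3\eta(1+1/\alpha)\le2\varepsilon^2$, proves part 1.

**Part 2.** Let $(b,c)$ be admissible. Put $\beta=1-2b$ and $\bar g(x)=\mathbb E_{g\sim Q}\,g(x)$. From $b<c\le a(x)\le1-b$ we get

$$0<c-b\le\beta,\qquad|\bar g(x)|\le\beta,\qquad\widetilde R_S(Q)\ge R_S(Q)\ge b.$$

It thus suffices to prove that $\widetilde R_S(Q)-b\ge(\tau-\varepsilon)\beta$. Set $\beta_0=\varepsilon/(4+8\alpha)\le\frac18$.

If $\beta\ge\beta_0$, part 1 with error $\varepsilon\beta_0$ gives

$$\widetilde R_S(Q)-b\ge\tau\beta-\varepsilon\beta_0\ge(\tau-\varepsilon)\beta.$$

Suppose now that $\beta<\beta_0$ and that the desired inequality fails. Since $\tau\le\frac12$, we have $\widetilde R_S(Q)\le\frac12-\varepsilon\beta$. Theorem 7 and (7) then give

$$\mathbb E_{(x,y)\sim\mathcal D_w}[y\,\bar g(x)]\ge2\varepsilon\beta,\qquad\mathrm{KL}(Q\|P)+\ln2\le m\,\mathrm{kl}(b\|\tfrac12)\le m\beta^2.\tag{10}$$

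Let $N=\lceil(\beta_0/\beta)^2\rceil$ and $t=\beta\sqrt N\in[\beta_0,2\beta_0]$. By (10), $N\le2\beta_0^2m/\ln2\le m$. Given classifiers $g_1,\dots,g_N$, define

$$G(x)=\frac12\operatorname{Im}\prod_{l=1}^N\Big(1+\frac{\mathrm i\,g_l(x)}{\sqrt N}\Big).$$

Since $|G|\le\sqrt e/2<1$, we can round $G$ to a random classifier whose mean at each $x$ is $G(x)$. Let $P^{(N)}$ and $Q^{(N)}$ be the laws of this classifier when the $g_l$ are drawn independently from $P$ and from $Q$, respectively. The mixture $P^*=\frac1m\sum_{N'=1}^mP^{(N')}$ depends on neither $w$ nor $S$. By data processing and (10),

$$\mathrm{KL}(Q^{(N)}\|P^*)\le N\,\mathrm{KL}(Q\|P)+\ln m\le mt^2+\ln m.$$

Under $Q^{(N)}$, the mean prediction at $x$ is $\frac12\operatorname{Im}(1+\mathrm iu/N)^N$, where $u=\sqrt N\,\bar g(x)$ and $|u|\le t\le1$. The binomial expansion gives

$$\big|\operatorname{Im}(1+\mathrm iu/N)^N-u\big|\le\sinh|u|-|u|\le t^3.$$

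By (10), it follows that $1-2R_{\mathcal D_w}(Q^{(N)})\ge\varepsilon t-t^3/2$.

Corollary 4, applied to the prior $P^*$ with error $\varepsilon\beta_0/8$, now gives

$$\varepsilon t-\frac{t^3}2\le\frac{\alpha t^2}{\ln2}+\frac{\varepsilon\beta_0}4+o(1).$$

Dividing by $t\in[\beta_0,2\beta_0]$ yields $\varepsilon\le(1+2\alpha)t+\varepsilon/4+o(1)\le3\varepsilon/4+o(1)$. This is a contradiction for large $n$, which proves part 2.

**Converse.** By Section 4.2, w.h.p. the support of $P_T$ contains a vote consistent with $S$. For any such vote $h$, the pair $(0,1)$ is admissible for $(\delta_h,h)$, and $\mathrm{KL}(\delta_h\|P_T)\le(1+o(1))\Lambda$. Therefore

$$\widetilde R_S(\delta_h)=1-\exp\Big(-\frac{\mathrm{KL}(\delta_h\|P_T)+\ln(2\sqrt m/\delta)}m\Big)\le1-2^{-1/\alpha}+o(1).\qquad∎$$
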